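# A complete graphical criterion for perfect adaptation in dynamical systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A variable of a dynamical system adapts perfectly if a lasting change of an input displaces it only temporarily. Blom and Mooij identified this behavior by comparing two causal ordering graphs. Their condition is sufficient but not necessary, and it assumes that every directed path produces a transient response. We give a graphical condition that is necessary and sufficient and needs no such assumption. It applies to every analytic system of static and dynamic equations near a regular stable equilibrium, for almost all parameter values and time constants. The graphs are constructed after one explicit change of variables that is the same for all parameter values. Furthermore, we show that in a system with $d$ differential equations, $d+1$ equilibrium experiments identify exactly which variables adapt. For a large class of biochemical models, the criterion can be decided in deterministic polynomial time.

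## 1 Introduction

A causal effect in a dynamical system need not last. In *perfect adaptation*, a variable reacts to a persistent change of an input and then settles at its old value. Such an effect leaves no trace in a comparison of the two equilibria. To interpret equilibrium data causally, it is therefore important to know which variables adapt.

Blom and Mooij [1] approached this question with the causal ordering algorithm of Simon [2]. Their Theorem 1 states that a variable adapts if the input has a directed path to it in the dynamic causal ordering graph but not in the equilibrium causal ordering graph. They left two problems open. First, the theorem assumes that a path in the dynamic graph yields a transient response, which they conjectured to hold generically. Second, the condition is not necessary. They handled two adapting systems that violate it by rewriting equations or transforming variables by hand, and asked for a general method.

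In this work, we solve both problems for analytic models near a regular equilibrium. We construct a change of variables after which directed paths describe equilibrium effects exactly. We then prove that, for almost all time constants, the nonlinear transient response is determined by equilibrium effects. Together these results give a necessary and sufficient graphical condition for perfect adaptation (Theorem 1). They also give an exact test on equilibrium data (Theorem 2).

We illustrate the criterion on a feedforward loop and a protein signalling pathway. We also present a mass-action network whose adaptation cannot be exposed by any combination of linear rewriting and monomial changes of variables, the two devices used in [1].

## 2 Background

In Section 2.1 we recall causal ordering and the result that we strengthen. In Section 2.2 we compare our results with existing work.

### 2.1 Causal ordering

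Given $n$ equations in $n$ endogenous variables, choose a perfect matching between equations and variables that appear in them. Draw an edge to each variable from the other variables and inputs in its matched equation. The strongly connected components of this graph give the clusters of the *causal ordering graph*, which does not depend on the matching [2, 3]. We only use directed paths, so we will not form the clusters. An input has no directed path to a variable exactly when that variable belongs to a *self-contained subsystem*: a set of $q$ equations that contains only $q$ variables and no input.

The *equilibrium* graph of [1] results from setting time derivatives to zero. For the *dynamic* graph, a derivative $\dot x_i$ counts as an appearance of $x_i$. We call Assumption 1 of [1], that paths in the dynamic graph yield responses, the *transient response assumption*.

### 2.2 Related work

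Causal ordering has since been developed into bipartite graphical causal models [4]. Desai et al. [5] add stability conditions and process noise to the analysis of [1], and rewrite one further model so that its sufficient condition applies.

Network topologies that permit adaptation were classified in [6, 7], and those that permit a vanishing first-order sensitivity in [8]. The closest complete graphical result is due to Hirono, Gupta and Khammash [9], building on [10]. It characterizes the equilibrium invariances of a reaction network that hold *for all kinetics*. It does not address whether a transient response occurs, and it excludes adaptation that relies on the form of the rate laws, as in incoherent feedforward loops. For mass-action kinetics, equilibrium invariance can be decided algebraically, by Gröbner bases [11] or rank conditions [12]. Our criterion covers both regimes, as well as any other analytic parametrization, and it also decides the transient response. Nonlinear coordinate changes appear in the internal model principle [13], where they are chosen for a single system. Here one change serves the whole parametrized family.

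That paths generically transmit signals is classical for linear systems with independent free coefficients [14]. Joly [15] proved related results when the nonlinear interaction functions are themselves generic. Our transient result holds for every given analytic choice of these functions and varies only the time constants. Recovering a Jacobian from equilibrium perturbations goes back to [16], whereas Theorem 2 also detects responses that the Jacobian misses.

Two proof techniques are borrowed. The shortest-path argument and the dimension count in Section 4.1 come from the theory of independent transversals and matroid intersection [17, 18], applied to linear systems by Murota [19]. The induction in Appendix A resembles Krener's proof of accessibility [20].

## 3 Perfect adaptation

In this section, we specify the models, give examples in which the original graphs or the linearization are misleading, and construct new graphs.

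### 3.1 Dynamical models

Let $V=\{1,\dots,n\}$ be partitioned into dynamic indices $D$ and static indices $S$. Let $u$ be a scalar input and write $z=(u,x)$. We consider

$$
\dot x_i=\kappa_i f_i(z;\theta_i)\quad(i\in D),\qquad 0=f_i(z;\theta_i)\quad(i\in S). \tag{1}
$$

Here $\theta_i$ is a vector of parameters and $\kappa_i>0$ is an inverse time constant.

**Assumption 1.** The functions $f_i$ are real-analytic near a reference equilibrium $(z^0,\theta^0)$, at which $\partial f/\partial x$ and $\partial f_S/\partial x_S$ are invertible. Each equation is either *fixed* (it has no parameters) or *tunable* ($\partial f_i/\partial\theta_i\neq0$ at the reference).

The invertibility conditions are local counterparts of the solvability and matching conditions in [1]. The form of the parametrization is no restriction. A parameter $\vartheta$ that is shared between equations, or that violates the dichotomy, can be replaced by a static variable $p$ with the tunable equation $p-\vartheta=0$. Shared reaction rates can likewise be made static variables.

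The factors $\kappa_i$ often add no freedom. If every term of $f_i$ has its own rate constant, these constants absorb $\kappa_i$. In a mass-action network $\dot x=Nr(u,x)$, the substitution $x_i=\kappa_i\tilde x_i$ absorbs $\kappa$ into the rate constants.

Let $U$ be a sufficiently small open box around $(u^0,\theta^0)$, and let $x^*(u,\theta)$ be the equilibrium near $x^0$. An *operating point* is $\omega=(u^-,\theta,\kappa)\in U\times\mathbb R_{>0}^D$. It is *stable* if, after eliminating the static variables, all eigenvalues of the Jacobian have negative real part. The stable operating points form an open set $\Omega$.

A *step* starts the dynamic variables at $x_D^*(u^-,\theta)$ and holds the input at $u^+\neq u^-$ for $t\ge0$. We say that $x_v$ *responds* if $x_v(t)\not\equiv x_v^*(u^-,\theta)$ for every sufficiently small step. At a stable operating point, small steps lead to $x^*(u^+,\theta)$. We say that $x_v$ *perfectly adapts* if it responds and $x_v^*(u^+,\theta)=x_v^*(u^-,\theta)$ for all small steps.

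"Almost every" refers to Lebesgue measure. We repeatedly use that a nonzero analytic function on a connected open set vanishes only on a null set.

### 3.2 Examples

We suppress the factors $\kappa_i$. In the first two examples, $u$, $k_1$ and $k_2$ are positive.

**Example 1.** In the feedforward loop

$$\dot x_1=k_1u-x_1,\qquad \dot x_2=k_2u-x_1(x_2+\eta),$$

the variable $x_2$ responds and returns to $k_2/k_1-\eta$. The condition of [1] fails, because $u$ appears in the equilibrium equation matched to $x_2$.

**Example 2.** In the system

$$\dot x_1=k_1u-x_1,\qquad \dot x_2=x_1(k_2-x_2),$$

the dynamic graph of [1] has a path from $u$ to $x_2$. Yet $x_2$ never moves after a step from equilibrium. For such steps, the transient response assumption fails at every parameter value.

**Example 3.** In the system

$$\dot x_1=u-x_1,\qquad \dot x_2=u-x_2,\qquad \dot x_3=(u-x_1)(u-x_2)-x_3,$$

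the variable $x_3$ perfectly adapts, although it has no response in the linearized system.

### 3.3 Graphical representations

*Change of variables.* For a tunable equation, write $\theta_i=(k_i,\eta_i)$, where $k_i$ is a scalar with $\partial f_i/\partial k_i\ne0$. By the implicit function theorem, $f_i=0$ is locally equivalent to $H_i(z;\eta_i)=k_i$ for an analytic function $H_i$. For a fixed equation put $H_i=f_i$ and $k_i=0$. Define

$$y_i=H_i(z;\eta_i^0).$$

For a tunable equation, $y_i$ is thus the value of $k_i$ for which $z$ would solve the equation, with its other parameters at their reference values.

At the reference, $dy_i$ is a nonzero multiple of $df_i$, so $(u,y)$ are local coordinates. Write $x=\psi(u,y)$, and let $G_i$ be $H_i$ expressed in these coordinates. The equilibrium equations become

$$G_i(u,y;\eta_i)=k_i,\qquad x_v=\psi_v(u,y),\qquad\text{where } G_i(u,y;\eta_i^0)=y_i. \tag{2}$$

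*Releasing equations.* During a transient, some dynamic equations are out of equilibrium. For a set $R\subseteq D$ of *released* equations, let

$$M_R=\{(u,y): y_j=0\text{ for every fixed equation } j\notin R\}.$$

Its *free coordinates* are $u$ and the remaining $y_j$. The graph $\mathcal G_R$ has vertices $u,y_1,\dots,y_n,x_1,\dots,x_n$. For each free coordinate $w$, it has an edge

- $w\to y_i$ if $w\neq y_i$ and $\partial G_i/\partial w$ is not identically zero as a function of $(u,y)\in M_R$ and $\eta_i$;
- $w\to x_v$ if $\partial\psi_v/\partial w$ is not identically zero on $M_R$.

We call $u$ and the $y_i$ with $i\in R$ the *sources* of $\mathcal G_R$. Enlarging $R$ can only add edges.

*Equilibrium graph.* We put $\mathcal G^{\rm eq}=\mathcal G_\emptyset$. This is the graph of Section 2.1 for the equations (2), after the fixed equations have been substituted into the others.

*Dynamic graph.* Start with $R=\emptyset$. Repeatedly add to $R$ all $i\in D$ for which $x_i$ is a descendant of a source in $\mathcal G_R$, and call the final set $R^*$. The graph $\mathcal G^{\rm dyn}$ is $\mathcal G_{R^*}$ together with the edges $x_i\to y_i$ for $i\in D$. These edges record that $\dot x_i$ appears in equation $i$. By construction,

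$$\{\text{descendants of }u\text{ in }\mathcal G^{\rm dyn}\}=\{\text{descendants of the sources in }\mathcal G_{R^*}\}, \tag{3}$$

where a vertex counts as its own descendant. If all dynamic equations are tunable, then $\mathcal G_R$ does not depend on $R$, and no iteration is needed.

In Example 1 with $\eta^0=0$, we get $y_1=x_1/u$ and $y_2=x_1x_2/u$. Hence $G_2=y_2+\eta y_1$, $\psi_1=uy_1$ and $\psi_2=y_2/y_1$. There is no path from $u$ to $x_2$ in $\mathcal G^{\rm eq}$, while $\mathcal G^{\rm dyn}$ contains $u\to x_1\to y_1\to x_2$. In Example 2 we have $y_2=x_2$, and neither graph has a path from $u$ to $x_2$. In Example 3 we have $\psi_3=y_1y_2-y_3$, and a path to $x_3$ appears once equations 1 and 2 are released.

## 4 Identification of perfect adaptation

In Section 4.1 we show that these graphs characterize perfect adaptation. In Section 4.2 we turn to equilibrium data. Assumption 1 is in force throughout, except in Proposition 1.

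### 4.1 Identification via causal ordering

The Jacobian $\partial G/\partial y$ is the identity at the reference. Therefore the equations $f_i=0$ with $i\notin R$ determine $x$ as an analytic function $x^R(u,y_R,\theta)$ on a box. We take $U$ so small that all its equilibria lie in these finitely many boxes. The first lemma shows that paths describe the dependence on the sources exactly.

**Lemma 1.** *Let $w$ be a source of $\mathcal G_R$. Then $\partial x_v^R/\partial w\not\equiv0$ if and only if $\mathcal G_R$ has a directed path from $w$ to $x_v$ that contains no other source.*

*Proof.* Suppose there is no such path. Let $A$ consist of the $i\notin R$ for which $y_i$ has a source-free path to $x_v$. On $M_R$, the functions $\psi_v$ and $G_i$ with $i\in A$ involve no coordinates except $y_A$ and sources other than $w$. The subsystem $G_A=k_A$ determines $y_A$ locally, so $x_v^R$ does not depend on $w$.

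Conversely, take a shortest such path $w=w_0\to w_1\to\dots\to w_m\to x_v$, where $w_l=y_{i_l}$ for $l\ge1$. The product of the $m+1$ derivatives that define its edges is a nonzero analytic function of $p\in M_R$ and $\eta_{i_1},\dots,\eta_{i_m}$. Choose these near the reference so that the product is nonzero. Put $\eta_i=\eta_i^0$ for all other $i$, and $k_i=G_i(p;\eta_i)$ for tunable $i\notin R$. Then $p$ solves the equations outside $R$.

Now vary $w$, holding the other sources and the parameters constant. By (2), every $y_i$ off the path stays constant. Let $\delta_l$ be the derivative of $w_l$ at $p$, so that $\delta_0=1$. Since the path is shortest, no edge skips forward along it. Hence

$$
\frac{\partial x_v^R}{\partial w}=\frac{\partial\psi_v}{\partial w_m}\,\delta_m,\qquad
\frac{\partial G_{i_l}}{\partial w_{l-1}}\,\delta_{l-1}=-\sum_{j\ge l}\frac{\partial G_{i_l}}{\partial w_j}\,\delta_j\quad(1\le l\le m).
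$$

If $\partial x^R_v/\partial w$ vanished, we would successively obtain $\delta_m=\dots=\delta_0=0$, a contradiction. ∎

Next, fix $(u^-,\theta)\in U$. Let $Z_R$ be the set $\{z:f_i(z;\theta_i)=0\text{ for all }i\notin R\}$, taken in an arbitrarily small neighborhood of the equilibrium. We say that $R$ *moves* $v$ if $x_v$ is not constant on $Z_R$. Define

$$R_0=\emptyset,\qquad R_{l+1}=R_l\cup\{i\in D: R_l\text{ moves }i\}, \tag{4}$$

and let $\bar R$ be the final set. The following lemma takes the place of the transient response assumption. It requires no genericity of $\theta$.

**Lemma 2.** *If $\bar R$ does not move $v$, then $x_v$ responds for no $\kappa$. If $\bar R$ moves $v$, then $x_v$ responds for all $\kappa$ outside the zero set of a nonzero polynomial. The set of operating points at which $x_v$ responds is open.*

*Proof.* See Appendix A. ∎

We can now prove the main result.

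**Theorem 1.** *Consider a model (1) that satisfies Assumption 1 and has a stable operating point. For each $v\in V$, the following are equivalent:*

1. *$x_v$ perfectly adapts on a subset of $\Omega$ of positive measure;*
2. *$x_v$ perfectly adapts at almost every point of $\Omega$;*
3. *there is a directed path from $u$ to $x_v$ in $\mathcal G^{\rm dyn}$, and there is none in $\mathcal G^{\rm eq}$.*

*Proof.* If $x_v$ is not a descendant of a source in $\mathcal G_R$, then $R$ never moves $v$, by Lemma 1. Otherwise, apply Lemma 1 to the last source $w$ on a path to $x_v$. The values of $\theta$ for which $\partial x_v^R/\partial w$ vanishes identically in $(u,y_R)$ lie in the zero set of a nonzero analytic function. For every other $\theta$, this derivative vanishes on no open set, so $R$ moves $v$.

There are finitely many pairs $(R,v)$. Thus, for almost every $\theta$, a set $R$ moves $v$ exactly when $x_v$ is a descendant of a source in $\mathcal G_R$. Taking $R=\emptyset$ shows that $x_v$ returns to its old value exactly when $\mathcal G^{\rm eq}$ has no path from $u$ to $x_v$.

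For these $\theta$, the iteration (4) is the one that defines $R^*$, so $\bar R=R^*$. By Lemma 2, (3) and Fubini's theorem, at almost every operating point $x_v$ responds exactly when $\mathcal G^{\rm dyn}$ has a path from $u$ to $x_v$. Hence adaptation is equivalent to condition 3 almost everywhere in $\Omega$. As $\Omega$ has positive measure, the three conditions are equivalent. ∎

Example 2 shows that the dynamic graph of [1] cannot be used in Theorem 1. For differential equations started away from equilibrium, however, the conjecture of [1] holds for the original graph.

**Proposition 1.** *Let $S=\emptyset$, fix any $\theta$, and let $f$ be analytic on a connected open set. Draw an edge from a coordinate $w$ of $z$ to $x_i$ if $\partial f_i/\partial w\not\equiv0$. If there is a directed path from $u$ to $x_v$, then for almost every $(u^-,x(0),\kappa)$, every sufficiently small nonzero change of the constant input changes the trajectory of $x_v$.*

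*Proof.* The sensitivity $s=\partial x/\partial u$ satisfies $\dot s_i=\kappa_i(\partial_uf_i+\sum_j s_j\,\partial_{x_j}f_i)$ and $s(0)=0$. Take a shortest path, of length $m$. The coefficient of $t^m$ in $s_v(t)$ is analytic in $(u^-,x(0))$ and polynomial in $\kappa$. Set $\kappa_i=1$ on the path and $\kappa_i=0$ elsewhere. The coefficient then equals $1/m!$ times the product of the edge derivatives at $(u^-,x(0))$, so it is not identically zero. Wherever it is nonzero, $s_v(t)\neq0$ for small $t>0$. ∎

The graphical condition can be checked without computing $\psi$. For tunable $i$, let $L_i(z)$ be the span of the differentials $df_i(z;\theta_i)$ with respect to $z$, over all $\theta_i$ near $\theta_i^0$ with $f_i(z;\theta_i)=0$. For fixed $i$, let it be the span of $df_i(z)$. Put $L_A=\sum_{i\in A}L_i$, and call $A\subseteq V$ *tight* at $z$ if $\dim L_A(z)=|A|$. In this way a count of dimensions replaces Simon's count of variables.

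**Proposition 2.**

1. *For almost every $z\in M_\emptyset$, the graph $\mathcal G^{\rm eq}$ has no path from $u$ to $x_v$ if and only if $dx_v\in L_A(z)$ for some tight $A$.*
2. *For almost every $z\in M_{R^*}$, the graph $\mathcal G^{\rm dyn}$ has no path from $u$ to $x_v$ if and only if $dx_v\in L_A(z)$ for some tight $A$ that satisfies $dx_i\in L_A(z)$ for all $i\in A\cap D$.*
3. *Suppose that, in some parameter-independent coordinates on $M_\emptyset$, the solution sets of a set $A$ of tunable equations involve only $|A|$ coordinates. Then no edge of $\mathcal G^{\rm eq}$ enters $y_A$ from outside.*

*Proof.* See Appendix B. ∎

By part 3, no other parameter-independent change of variables exposes a self-contained subsystem that (2) misses.

### 4.2 Identification from data

Theorem 2 of [1] gives sufficient conditions on equilibrium data for a system to be capable of adaptation. Using interventions on several equations, we can determine exactly which variables adapt to a given input.

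A *soft intervention* on $i\in D$ replaces $f_i$ by an analytic function $\tilde f_i(z;c_i)$. We require that $\tilde f_i=f_i$ at $c_i=0$ and that $\partial\tilde f_i/\partial c_i\neq0$ at the equilibrium. A constant extra inflow is an example. An *experiment on $R$* applies a step together with soft interventions on all equations in $R$, and records which variables have a changed equilibrium value. The sizes $(u^+-u^-,c_R)$ are drawn from a density on a sufficiently small neighborhood of zero. The targets are known, but the equations are not.

**Theorem 2.**

1. *Start with $R=\emptyset$. Perform an experiment on $R$, add all changed dynamic variables to $R$, and repeat until $R$ stops growing. This takes at most $|D|+1$ experiments. For every $(u^-,\theta)\in U$ and almost every stable $\kappa$, with probability one, $x_v$ perfectly adapts if and only if it is unchanged in the first experiment and changed in the last.*
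2. *Suppose all dynamic equations are tunable. Draw $u\to v$ if a step alone changes the equilibrium of $x_v$, and $i\to v$ if an intervention on $i\in D$ alone does, with sizes drawn as above. At almost every point of $\Omega$, with probability one, $x_v$ perfectly adapts if and only if there is a directed path from $u$ to $v$ but no edge $u\to v$.*

*Proof.* The map from $(u^+,c_R)$ to the new equilibrium $z$ takes values in $Z_R$, a manifold of dimension $1+|R|$. Its differential is injective, since $dz=0$ forces $(\partial\tilde f_i/\partial c_i)\,dc_i=0$ for each $i\in R$. It is therefore a local analytic diffeomorphism onto $Z_R$. So $x_v$ changes with probability one if $R$ moves $v$, and never otherwise. The procedure in part 1 thus computes (4), and Lemma 2 gives the claim.

For part 2, take $R=\{i\}$ and hold $u=u^-$. Since $\mathcal G_{\{i\}}=\mathcal G^{\rm eq}$, Lemma 1 shows that for almost every $(u^-,\theta)$, the edge $i\to v$ is almost surely drawn exactly when $\mathcal G^{\rm eq}$ has a path from $y_i$ to $x_v$. The corresponding statement holds for $u\to v$. Paths from $u$ to $x_v$ in $\mathcal G^{\rm dyn}$ are concatenations of such paths through edges $x_i\to y_i$. Now apply Theorem 1. ∎

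Part 2 says that perfect adaptation is exactly a failure of transitivity of equilibrium effects. Its hypothesis cannot be dropped. In Example 3, the equilibrium of $x_3$ changes under a joint intervention on equations 1 and 2, but not under either one alone.

## 5 Perfect adaptation in biochemical networks

In this section, we show that the criterion becomes a finite combinatorial test for many biochemical models. We then consider a mass-action network outside that class.

### 5.1 A polynomial-time criterion

Give each coordinate of $z$ either a linear scale, $\zeta_j=z_j$, or a logarithmic scale, $\zeta_j=\log z_j$. Write $e_j=d\zeta_j$, with index $0$ for the input. We consider three types of equations.

- A *kinetic* equation involves only log-scale variables and has the form $f_i=\sum_r\pm k_r z^{a_r}\prod_s\phi_{rs}$, with rational exponent vectors $a_r$. Each saturating factor $\phi_{rs}>0$ is one of $z_j/(K+z_j)$, $(T-z_j)/(K+T-z_j)$ and $1/(1+(z_j/K)^h)$ with $h\ne0$. All $k_r$ and $K$ are separate positive parameters.
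- A *balance* equation is linear in linear-scale variables, with fixed rational coefficients and possibly a free constant term.
- A *flexible* equation has $L_i(z)$ spanned by the $e_j$ of the coordinates that appear in it. An example is a rate law whose value and slopes are free parameters.

**Corollary 1.** *If every equation has one of these types, condition 3 of Theorem 1 does not depend on the reference equilibrium and can be decided in deterministic polynomial time. If all equations are kinetic, a single monomial change of variables makes every tight set self-contained, after each equation is divided by a monomial. If all equations are flexible, condition 3 is equivalent to the graphical condition of [1].*

*Proof.* See Appendix B. ∎

Balance equations combined with flexible rate laws give the setting of [9]. Kinetic equations include the enzymatic networks of [6], now of any size. For them, $L_i$ is spanned by the differences $a_r-a_{r'}$ and the $e_j$ of the variables in saturating factors. The following conclusions hold at almost every stable operating point.

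**Example 4.** The incoherent feedforward loop of [6], which violates the condition of [1], is

$$
\begin{aligned}
\dot x_1&=k_1u\,\phi_1(x_1)-k_2\phi_2(x_1),\\
\dot x_2&=k_3x_1-k_4x_2,\\
\dot x_3&=k_5x_1\phi_3(x_3)-k_6x_2\phi_4(x_3).
\end{aligned}
$$

Here $L_1=\langle e_0,e_1\rangle$, $L_2=\langle e_1-e_2\rangle$ and $L_3=\langle e_1-e_2,e_3\rangle$. The nonempty tight sets are $\{2\}$ and $\{2,3\}$. Neither span contains $e_2$, so all variables respond. Only $e_3$ lies in such a span, so $x_3$ is the only variable that adapts.

**Example 5.** In the saturated RAS-RAF-MEK-ERK model of [1], number the proteins $1,\dots,4$. Then $L_1=\langle e_0,e_1,e_4\rangle$, $L_2=\langle e_1,e_2\rangle$, $L_3=\langle e_2,e_3\rangle$ and $L_4=\langle e_3\rangle$. The nonempty tight sets are $\{4\}$, $\{3,4\}$ and $\{2,3,4\}$, and none of their spans contains $e_4$. Hence RAS, RAF and MEK adapt and ERK does not. No transient response assumption is needed.

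### 5.2 Monomial changes of variables are not enough

Consider the mass-action network

$$\dot x_1=r_2-r_3-r_5,\qquad \dot x_2=r_2+r_4-r_1,\qquad \dot x_3=r_4+r_5-r_6, \tag{5}$$

where $r_j=k_jm_j$ and $(m_1,\dots,m_6)=(x_2,\ x_1,\ x_1x_2,\ u,\ ux_1,\ ux_2x_3)$. For $k=(3,2,1,1,1,2)$ and $u=1$, the point $x=(1,1,1)$ is an equilibrium with eigenvalues $-1,-2,-2$.

Treat the rates as static variables, and write $y_j=r_j/m_j$ for the new variable of the $j$th rate law. On $M_\emptyset$ the three balance equations give

$$r_1r_5+r_3r_4=r_2r_5+r_4(r_3+r_5)=r_2r_6,\qquad\text{so}\qquad x_3=\frac{y_1y_5+y_3y_4}{y_2y_6}.$$

Each rate law has a single parameter, so no $y_j$ has a parent in $\mathcal G^{\rm eq}$, and there is no path from $u$ to $x_3$. After a step,

$$\ddot x_3(0)=-u^+(u^+-u^-)(k_5^2x_1^*+k_4k_6x_3^*)\neq0.$$

Hence $x_3$ perfectly adapts. In Appendix C we show that linear rewriting and monomial changes of $(u,x)$ never produce a self-contained subsystem of (5). More general changes of variables are therefore needed, even for three species with mass-action kinetics.

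## 6 Discussion and conclusion

We have shown that, after a suitable change of variables, the comparison of a dynamic graph with an equilibrium graph decides perfect adaptation exactly. The transient response no longer has to be assumed. For almost all time constants it follows from equilibrium effects, which is also why equilibrium experiments can identify the adapting variables.

The results have limits. They require analyticity and concern small steps near a regular equilibrium. As in [1], the graphs do not certify that the system equilibrates. Theorem 2 assumes exact observations. Finally, outside the class of Corollary 1, finding an edge requires testing whether an analytic function vanishes. If every equation has at most one parameter, the equilibrium part of that test is the usual sensitivity calculation. A deterministic polynomial-time test for all mass-action networks would be a natural next step.

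## A Proof of Lemma 2

*Step 1: closed sets.* Call $R$ *closed* if it moves no $i\in D\setminus R$. Since $Z_R$ grows with $R$, the set $\bar R$ is the smallest closed set.

The manifold $\{f_S=0\}$ has local coordinates $(u,\xi)$ with $\xi=x_D$. Let $F_i(u,\xi)$ be the restriction of $f_i$ to it, and let $a=x_D^*(u^-,\theta)$. A step to the input value $u$ gives

$$\dot\xi_i=\kappa_iF_i(u,\xi),\qquad \xi(0)=a. \tag{6}$$

Put $E_R=\{(u,\xi):\xi_i=a_i\text{ for all }i\in D\setminus R\}$. Both $E_R$ and $Z_R$ are submanifolds of dimension $1+|R|$ through $(u^-,a)$. Locally, an inclusion in either direction therefore implies equality. By definition, $R$ is closed if and only if $Z_R\subseteq E_R$. Hence

$$R\text{ is closed}\iff E_R=Z_R\iff F_i\equiv0\text{ on }E_R\text{ for all }i\in D\setminus R. \tag{7}$$

By (7) and uniqueness of solutions, the trajectories of (6) remain in $E_{\bar R}=Z_{\bar R}$ for small $t$. If $\bar R$ does not move $v$, then $x_v(t)$ keeps its equilibrium value for small $t$. By analyticity it does so for as long as the solution exists. This proves the first claim.

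*Step 2: ordering $\bar R$.* A proper subset $Q\subsetneq\bar R$ is not closed. By (7), some $F_j$ with $j\in D\setminus Q$ does not vanish identically on $E_Q$. Since $E_Q\subseteq E_{\bar R}$, we must have $j\in\bar R$. Adding such indices one at a time, we can relabel so that $\bar R=\{1,\dots,m\}$ and

$$F_j\not\equiv0\text{ on }E_{\{1,\dots,j-1\}}\qquad(1\le j\le m). \tag{8}$$

*Step 3: the trajectories fill an open subset of $E_{\bar R}$.* Allow $\kappa$ to have entries of any sign. For $(u,\kappa)$ near $(u^-,0)$, let $\Phi(u,\kappa)$ be the solution of (6) at time 1. This map is analytic, and $\xi(t)=\Phi(u,t\kappa)$. For $0\le j\le m$, set all entries of $\kappa$ other than $\kappa_1,\dots,\kappa_j$ to zero. We obtain a map

$$\Phi^j:(u,\kappa_1,\dots,\kappa_j)\mapsto(u,\Phi_1,\dots,\Phi_j)$$

into $E_{\{1,\dots,j\}}$. Let $\Delta_j$ be its Jacobian determinant. If $\Delta_j\not\equiv0$, the image of every neighborhood of $(u^-,0)$ contains an open set. In that case

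$$g\not\equiv0\text{ on }E_{\{1,\dots,j\}}\ \Longrightarrow\ g\circ\Phi^j\not\equiv0 \tag{9}$$

for every function $g$ that is analytic near $(u^-,a)$.

We prove $\Delta_j\not\equiv0$ by induction, starting from $\Delta_0=1$. The integral form of (6) is

$$\Phi_j=a_j+\kappa_j\int_0^1F_j\big(u,\Phi(u,t\kappa)\big)\,dt.$$

At $\kappa_j=0$, the last row of the Jacobian of $\Phi^j$ therefore vanishes except for its last entry. It follows that

$$\Delta_j\big|_{\kappa_j=0}=\Delta_{j-1}\int_0^1h(u,t\kappa_1,\dots,t\kappa_{j-1})\,dt,\qquad h=F_j\circ\Phi^{j-1}.$$

By (8) and (9), $h\not\equiv0$. In the power series of $h$, the integration divides the part of degree $d$ in $\kappa$ by $d+1$. The integral is therefore a nonzero analytic function, and so is its product with $\Delta_{j-1}$. This completes the induction.

*Step 4: the response.* Let $g(u,\xi)$ be the restriction of $x_v-x_v^*(u^-,\theta)$ to $\{f_S=0\}$. Expand $g(u,\Phi(u,\kappa))$ in a power series and substitute $t\kappa$ for $\kappa$. For small steps and small $t$, this gives

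$$x_v(t)-x_v^*(u^-,\theta)=\sum_{e,d\ge0}P_{e,d}(\kappa)\,(u^+-u^-)^e\,t^d,$$

where $P_{e,d}$ is a homogeneous polynomial of degree $d$. If $P_{e,d}(\kappa)\neq0$, the coefficient of $t^d$ is a nonzero analytic function of $u^+$. It then has no zeros in a punctured neighborhood of $u^-$. Thus $x_v$ responds if and only if some $P_{e,d}(\kappa)$ is nonzero. These coefficients depend continuously on the operating point, which proves the openness claim.

Finally, if $\bar R$ moves $v$, then $g\not\equiv0$ on $Z_{\bar R}=E_{\bar R}$. By (9) with $j=m$, some $P_{e,d}$ is a nonzero polynomial. ∎

## B Proofs of Proposition 2 and Corollary 1

*Proof of Proposition 2.* On the solution set of equation $i$, the differential $df_i$ is a nonzero multiple of $dG_i$. So $L_i(z)$ is spanned by the $dG_i(z;\eta_i)$ as $\eta_i$ varies. In particular, it contains $dy_i$.

Choose any basis $b_0,\dots,b_n$ with $b_0$ proportional to $du$ and $b_i\in L_i(z)$. Define a graph $\mathcal H$ as follows. It has an edge $b_j\to b_i$, for $j\ne i$, if some element of $L_i(z)$ has a nonzero $b_j$-coordinate. It has an edge $b_j\to x_v$ if $dx_v$ has a nonzero $b_j$-coordinate. Let $\mathcal H^+$ also contain the edges $x_i\to b_i$ for $i\in D$.

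A set $A$ is tight if and only if $L_A=\operatorname{span}(b_A)$, that is, if and only if no edge of $\mathcal H$ enters $b_A$ from outside. For tight $A$, we have $dx_v\in L_A$ exactly when all parents of $x_v$ lie in $b_A$. Consequently, a set $A$ as in part 1 exists exactly when $x_v$ is not a descendant of $b_0$ in $\mathcal H$. A set as in part 2 exists exactly when the same holds in $\mathcal H^+$. In both cases, $A$ can be taken to index the $b_i$ that are not descendants of $b_0$.

Now take $b_i=dy_i$, and identify $b_0$ with $u$ and $b_i$ with $y_i$. For almost every $z\in M_R$, the graph $\mathcal H$ equals $\mathcal G_R$ apart from extra edges that leave vertices $y_j$ with $j\notin R$ fixed. These vertices have no parents in $\mathcal H$, because $G_j=y_j$. For $R=\emptyset$, the extra edges therefore do not change the descendants of $u$, which proves part 1.

For $R=R^*$, the only possible parent of such a vertex in $\mathcal H^+$ is $x_j$ with $j\in D\setminus R^*$. By (3) and the definition of $R^*$, this is not a descendant of $u$ in $\mathcal G^{\rm dyn}$. No path from $u$ can thus reach a first extra edge, which proves part 2.

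For part 3, let $h$ denote the $|A|$ coordinates. For $i\in A$ and each $\eta_i$, the level sets of $G_i$ on $M_\emptyset$ are solution sets of equation $i$. Hence $dG_i\in\operatorname{span}(dh)$ on $M_\emptyset$. Taking $\eta_i=\eta_i^0$ shows that this span contains the $|A|$ independent covectors $dy_A$, so it equals their span. Therefore each $G_i$ with $i\in A$ involves no coordinates on $M_\emptyset$ other than $y_A$. ∎

*Proof of Corollary 1.* For balance and flexible equations, $L_i$ is constant in the basis $e_0,\dots,e_n$. For a kinetic equation, fix $z$. Let $\rho_r\ne0$ be the signed value of the $r$th term. Let $\epsilon_{rs}$ be the derivative of $\log\phi_{rs}$ with respect to its coordinate $\zeta_{j(r,s)}$. Identifying $a_r$ with $\sum_j a_{rj}e_j$, we have

$$df_i=\sum_r\rho_r\Big(a_r+\sum_s\epsilon_{rs}\,e_{j(r,s)}\Big).$$

For each of the three kinds of factor, $\partial\epsilon_{rs}/\partial K\neq0$. So $(k,K)\mapsto(\rho,\epsilon)$ is a local diffeomorphism. The parameters with $f_i=0$ correspond to a nonempty open subset of $\{(\rho,\epsilon):\sum_r\rho_r=0\}$. Varying $\epsilon$ and then $\rho$ shows that $L_i$ is spanned by the $e_{j(r,s)}$ and the differences $a_r-a_{r'}$.

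Thus every $L_i$ has an explicit list of rational generators that does not depend on $z$. By Assumption 1 and multilinearity of the determinant, one generator $b_i$ can be chosen from each list so that $e_0,b_1,\dots,b_n$ is a basis. Such a choice is a common independent set of size $n$ of a partition matroid and the linear matroid modulo $e_0$. A largest common independent set of two matroids can be found with polynomially many independence tests [18], and here each test is a Gaussian elimination. One matrix inversion then gives $\mathcal H$ and $\mathcal H^+$, and two graph searches decide condition 3.

If all equations are kinetic, use the variables $u,z^{b_1},\dots,z^{b_n}$. Let $A$ be tight. The exponent differences in its equations lie in $\operatorname{span}(b_A)$, as do the $e_j$ of their saturating factors. After division by $z^{a_1}$, each of these equations therefore involves only the variables $z^{b_i}$ with $i\in A$.

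If all equations are flexible, the tight sets are the self-contained subsystems of the equilibrium equations. The tight sets in part 2 of Proposition 2 are the self-contained subsystems when derivatives count as appearances. By Section 2.1, condition 3 is then the condition of [1]. ∎

## C Rewriting does not reveal the structure of network (5)

Suppose that $q\in\{1,2,3\}$ independent linear combinations of the equilibrium equations of (5), each divided by a monomial, involve only $q$ monomials in $(u,x)$ as variables. Then the differences of exponent vectors within these combinations lie in a common subspace of dimension $q$.

The combination with weights $(\alpha,\beta,\gamma)$ gives $r_1,\dots,r_6$ the coefficients

$$(-\beta,\ \alpha+\beta,\ -\alpha,\ \beta+\gamma,\ \gamma-\alpha,\ -\gamma).$$

Up to sign, these are the pairwise differences of the four numbers $0,\alpha,-\beta,\gamma$. Identify the six terms with the edges of the complete graph on four vertices. A nonzero combination contains at least three edges, and it contains exactly three only if they form a star. Any two stars share an edge, so any two nonzero combinations share a term. All exponent vectors occurring in the $q$ combinations therefore lie in one affine subspace of dimension $q$.

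The six exponent vectors are distinct points of $\{0,1\}^4$. An affine subspace of dimension $q$ contains at most $2^q$ such points, since it projects injectively onto some $q$ coordinates.

- For $q=1$, at least three terms occur, which exceeds two.
- For $q=2$, at least five terms occur, because no two of the six coefficient forms are proportional. This exceeds four.
- For $q=3$, all six terms occur. Their affine span has dimension four, since $m_3/m_1=x_1$, $m_3/m_2=x_2$, $m_5/m_2=u$ and $m_6/m_1=ux_3$.

Each case gives a contradiction. ∎
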